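# The cost of a reliable stopping test for nonconvex proximal points

Claude

*Autonomous unpublished manuscript*

**Abstract** When the prox-parameter $R$ exceeds the weak convexity constant $\rho$ of a function, its proximal point can be approximated from function values and subgradients. To stop with a guarantee, the algorithm of Hare and Sagastizábal relies on a lower bound $\tau$ for the margin $R-\rho$. This bound is supplied by the user and may be far smaller than the true margin.

We determine what such a guarantee costs. Consider $K$-Lipschitz functions on $\mathbb R^N$, $N\ge2$, and an accuracy $\delta\le 10^{-4}K/R$ in the distance to the proximal point. Among deterministic methods that never stop wrongly when the margin is at least $\tau$, the optimal number of black box calls on functions with margin at least $\mu\ge\tau$ is, up to universal constants,
$$N\log\Big(1+\frac{K^2/(\mu\delta)^2}{N\tau/\mu+\exp(-\sqrt{\log N})}\Big).$$
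For $\tau>0$ and large $N$ this is $K^2/(\mu\tau\delta^2)$. If only $R>\rho$ is guaranteed, it is $N(\log(K/\mu\delta)+\sqrt{\log N})$. Randomized methods with a small error probability avoid the term $N\sqrt{\log N}$. Only black box calls are counted.

**Keywords** Nonconvex Optimization, proximal point, stopping test, oracle complexity, lower-$\mathcal C^2$

**AMS Subject Classification** Primary: 90C26, 90C60; Secondary: 49J52, 52A40, 65K10.

## 1 Introduction and motivation

Hare and Sagastizábal [12] compute the proximal point
$$p_Rf(x^0)=\operatorname{argmin}_w\Big\{f(w)+\frac R2|w-x^0|^2\Big\}$$
of a lower-$\mathcal C^2$ function from a black box returning a value and a subgradient. Their algorithm moves part of the quadratic term into $f$ to make it convex, and it estimates from the bundle how much has to be moved.

An estimate of this kind does not justify stopping. As observed in [12, Sec. 5.1], a function may look convex on the bundle without being convex, and the convex stopping test may then accept a wrong point. The remedy in [12] is a tolerance $\mathrm{TOL}_\mu$ for which $f+\frac12(R-\mathrm{TOL}_\mu)|\cdot-x^0|^2$ is assumed convex. A small tolerance makes this assumption safer, but the experiments in [12, Sec. 6.4.4] indicate that it also slows the algorithm down.

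We ask how much of this slowdown a better algorithm could avoid. Suppose a method must be trustworthy on every function whose proximal subproblem is $\tau$-strongly convex. How soon can it stop when the subproblem is in fact $\mu$-strongly convex, with $\mu$ much larger than $\tau$? In particular, can the tolerance be dropped altogether?

For deterministic methods, Lipschitz functions and small accuracy $\delta$, Theorem 1 answers both questions up to universal constants. In high dimension, caution multiplies the cost by a factor of order $\mu/\tau$. Treating the subproblem as merely $\tau$-strongly convex would give the factor $(\mu/\tau)^2$. The tolerance can be dropped, but at fixed accuracy the cost then grows like $N\sqrt{\log N}$, even when the function at hand is convex. With randomization, $O(N)$ calls suffice in that situation.

Subsection 1.1 discusses related work, and Section 2 fixes the model and recalls some classical inequalities. The results are stated in Section 3. Section 4 constructs the functions that give the lower bounds, and Section 5 gives methods that attain them.

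### 1.1 Relation with past research on stopping tests

The cost of minimization with *known* parameters is well understood. The theory begins with Nemirovsky and Yudin [19], and Braun, Guzmán and Pokutta [5] give sharp randomized lower bounds. Obozov and Gasnikov [21] show that the order is $N\log(1+K^2/(N\mu\varepsilon))$ for reaching a small error $\varepsilon$ in value on $K$-Lipschitz, $\mu$-strongly convex functions. With $\varepsilon$ of order $\mu\delta^2$, this corresponds to the diagonal $\tau=\mu$ of our result. Lemmas 5 and 8 and Proposition 9(i) are variants of these known facts. We prove them in the forms we need and claim no novelty for them.

Accuracy certificates [18], [8] bound the error in value over a known bounded domain. For weakly convex functions, Liang, Monteiro and Zhang [15] give a bundle method with a verifiable stationarity test, assuming that a weak convexity constant is known. Zhang and Sra [25] and Jiang, Tang and Zhang [13] use certificates to adapt to an unknown growth constant. Turning such a certificate into a bound on the distance to the solution again requires the constant. Shehu [22] proves an impossibility result for certification without a modulus in stochastic fixed-point iteration.

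Asking for validity on a large class and efficiency on a smaller one is an established idea. It underlies honest confidence regions in statistics [14] and certified global optimization with a loose Lipschitz constant [3], [26]. We know of no earlier matching bounds of this kind for the nonsmooth proximal subproblem with $\tau\ll\mu$.

The geometric core of the paper, Lemma 6 and Theorem 11, concerns bounding the radius of a convex set by few halfspaces. Quantitative Helly theorems [4], [6] ask whether a few suitable halfspaces exist. Here they have to be found by queries, against an adversary. Other borrowed ideas are credited where they are used.

## 2 Basic definitions and past results

### 2.1 Function classes and reliable methods

We take $x^0=0$ and fix $K,R>0$. For $0<\sigma\le R$, let $\mathcal C_\sigma$ be the class of $K$-Lipschitz functions $f:\mathbb R^N\to\mathbb R$ such that $f+\frac{R-\sigma}2|\cdot|^2$ is convex. We put $\mathcal C_0:=\bigcup_{\sigma>0}\mathcal C_\sigma$. These functions are prox-bounded and lower-$\mathcal C^2$, and they are semi-convex in the sense of [12, Ex. 17]. The class $\mathcal C_R$ consists of convex functions.

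For $f\in\mathcal C_0$ we write
$$F:=f+\frac R2|\cdot|^2,\qquad p:=p_Rf(0)=\operatorname{argmin}F .$$
If $f\in\mathcal C_\sigma$, then $F$ is $\sigma$-strongly convex. The point $p$ is characterized by $-Rp\in\partial f(p)$, so $|p|\le K/R$.

An *instance* is a function together with a black box $x\mapsto(f(x),g(x))$, where $g(x)\in\partial f(x)$. A *method* knows $N,K,R,\tau,\delta$, calls the black box at adaptively chosen points, and may stop and output a point. Computation between calls is free.

– A deterministic method is *$\tau$-reliable* if on no instance in $\mathcal C_\tau$ it outputs a point farther than $\delta$ from $p$.

– A randomized method is *$\tau$-reliable* if on each instance in $\mathcal C_\tau$ it does so with probability at most $1/4$.

The cost of a method on $\mathcal C_\mu$ is the supremum, over instances in $\mathcal C_\mu$, of its (expected) number of calls before stopping. Let $n_{\rm det}(\mu,\tau)$ and $n_{\rm ran}(\mu,\tau)$ be the infimum of this cost over $\tau$-reliable deterministic and randomized methods, respectively.

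Throughout the paper we assume
$$N\ge2,\qquad 0\le\tau\le\mu\le R,\qquad\mu>0,\qquad 0<\delta\le10^{-4}K/R,\tag{1}$$
and we use the notation
$$\kappa:=\frac K{\mu\delta},\qquad\theta:=\frac\tau\mu,\qquad\omega:=\sqrt{\log N},\qquad\Phi(V):=N\log\Big(1+\frac VN\Big).$$
Thus $\kappa\ge10^4$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We have $\min\{V,N\}\lesssim\Phi(V)\le V$, and $\Phi(tV)\le t\Phi(V)$ for $t\ge1$. The closed ball with center $x$ and radius $r$ is $B_r(x)$.

### 2.2 Some inequalities from convex geometry

We use the following facts. For those without a reference, see [2].

– Let $e$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, and let $v,v_1,\dots,v_n$ be unit vectors. Then
$$\mathbb P(|\langle e,v\rangle|>t)\le2\exp(-dt^2/2),\qquad \mathbb P(|\langle e,v\rangle|\le t)\le t\sqrt d,\tag{2}$$
$$\mathbb E|\langle e,v\rangle|\ge\frac1{\sqrt{2d}},\qquad \mathbb E\max_{i\le n}|\langle e,v_i\rangle|\le\sqrt{\frac{2\log(2n)}d}.\tag{3}$$

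– (Grünbaum's inequality, in the form of [16, Lem. 5.12].) Under a log-concave probability density, a halfspace containing the centroid has probability at least $1/\mathrm e$.

– (Šidák [23].) The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

– (Urysohn.) A convex body $C\subset\mathbb R^N$ with support function $h_C$ satisfies $(\operatorname{vol}C/\operatorname{vol}B_1(0))^{1/N}\le\mathbb E\,h_C(e)$.

– (Prékopa.) Marginals of log-concave functions are log-concave.

We also use the chain rule for relative entropy and Pinsker's inequality $\mathrm{KL}(\pi\|\pi')\ge\frac12\|\pi-\pi'\|_1^2$.

## 3 Main idea and results

**Theorem 1 (Deterministic methods)** *Under (1),*
$$n_{\rm det}(\mu,\tau)\asymp N\log\Big(1+\frac{\kappa^2}{N\theta+\mathrm e^{-\omega}}\Big).$$
*The upper bound is attained by a method that does not know $\mu$.*

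**Theorem 2 (Randomized methods)** *Under (1),*
$$N\log\Big(1+\frac{\kappa^2}{N\theta+\log N}\Big)\lesssim n_{\rm ran}(\mu,\tau)\lesssim N\log\Big(1+\frac{\kappa^2}{N\theta+1}\Big).$$
*The upper bound is attained by a method that does not know $\mu$.*

The two sides in Theorem 2 have the same order if $N\theta\ge\log N$ or $\kappa\ge\log N$. In the remaining range they differ by a factor $O(\log N)$, a gap we do not close. The following cases are read off directly.

**Corollary 3** *Suppose (1) holds.*

*(i) If $\tau>0$ and $N\ge K^2/(\mu\tau\delta^2)$, then $n_{\rm det}(\mu,\tau)\asymp K^2/(\mu\tau\delta^2)$. The same holds for $n_{\rm ran}$ if also $N\tau\ge\mu\log N$.*

*(ii) We have $n_{\rm det}(\mu,0)\asymp N(\log\kappa+\sqrt{\log N})$ and $n_{\rm ran}(\mu,0)\lesssim N\log\kappa$.*

The idea is as follows. A method cannot stop while some distant point $z$ could still be the minimizer of $F$, that is, while all its linearizations are lower at $z$ than the best value it has seen. In a random direction, the curvature $\mu$ raises a linearization at distance $\delta$ by only about $\mu\delta^2/N$. So when $\tau=0$, the method has to solve the subproblem to about that accuracy in value.

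A randomized method can then test one random direction and stop. A deterministic method has to exclude all directions. It can first improve its accuracy by a further factor $\mathrm e^{2\Lambda}$, which costs about $N\Lambda$ calls. Excluding all directions then takes about $N(\log N)/\Lambda$ more. The two costs balance at $\Lambda=\sqrt{\log N}$.

The lower bounds are proved in Theorem 7 and the upper bounds in Theorem 12.

## 4 Building the hard functions

We construct a function $f_0\in\mathcal C_\mu$ and a twin $f_1\in\mathcal C_\tau$ that give the same answers but have distant proximal points. To keep both globally Lipschitz we use the Huber function
$$H(w):=\max_{|q|\le D}\Big\{\langle q,w\rangle-\frac12|q|^2\Big\},\qquad D:=\frac K{4R}.$$
Its gradient is the projection onto $B_D(0)$. Both $H$ and $\frac12|\cdot|^2-H$ are nonnegative convex functions, nondecreasing in $|w|$.

**Lemma 4 (Twin function)** *Let $0<\tau'\le\mu$, and let $h$ be convex and $(K/2)$-Lipschitz, with a black box. Put $\psi:=h+\mu H$ and let $\psi_w$ be its linearization at $w$. Then*
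$$f_0:=\psi-(R-\tau')H\in\mathcal C_\mu .$$
*Given $z\in B_D(0)$ and $\gamma\in\mathbb R$, call $w$ safe if*
$$\psi_w(z)\le\gamma\quad\text{and}\quad h(w)\ge\gamma+\tfrac32\tau'|z|^2 .$$
*There is an instance $f_1\in\mathcal C_{\tau'}$ with proximal point $z$ whose black box agrees with that of $f_0$ at every safe point.*

*Proof.* The function $f_0$ is $(3K/4)$-Lipschitz, and
$$f_0+\tfrac{R-\mu}2|\cdot|^2=h+\tau'H+(R-\mu)(\tfrac12|\cdot|^2-H)$$
is convex. So $f_0\in\mathcal C_\mu$.

Let $\lambda(w):=\gamma-\tau'\langle z,w-z\rangle$, and let $\bar\psi$ be the supremum of $\lambda$ and all $\psi_w$ with $w$ safe. This function is convex and $(3K/4)$-Lipschitz, so $f_1:=\bar\psi-(R-\tau')H$ belongs to $\mathcal C_{\tau'}$. Since $\bar\psi(z)=\lambda(z)$, we have $-\tau'z\in\partial\bar\psi(z)$. Hence $-Rz\in\partial f_1(z)$, and $z$ is the proximal point of $f_1$.

Let $w$ be safe. Taking $q=-z$ in the definition of $H$ gives
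$$\psi(w)-\lambda(w)\ge\tau'\Big(H(w)+\langle z,w\rangle+\tfrac12|z|^2\Big)\ge0 .$$
Therefore $\bar\psi(w)=\psi(w)=\psi_w(w)$ and $\nabla\psi_w\in\partial\bar\psi(w)$. So the answer for $f_0$ at $w$ is also a valid answer for $f_1$. □

The second condition for safety says that the method has not yet seen a low value. We enforce it with a nested construction of the kind used in [19], [5], [21].

Given integers $m,L\ge1$ and signs $\zeta_{l,i}$, for $0\le l<L$ and $1\le i\le m$, define
$$c_i^l:=\sum_{k<l}4^{-k}\zeta_{k,i},\qquad g_{l,i}(x):=\tfrac23\,8^{-l}-2^{-l}\zeta_{l,i}(x_i-c_i^l),\qquad G:=\max_{l,i}g_{l,i}.$$
The black box of $G$ uses the first active piece in the lexicographic order of $(l,i)$.

**Lemma 5** *The function $G$ is convex and 1-Lipschitz, with $G(c^L)\le0$ and $|c^L|\le\frac43\sqrt m$. If the signs are independent and uniform, then any strategy making at most $mL/16$ calls sees only values $G\ge8^{-L}$ with probability at least $7/8$.*

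*Proof.* The first assertions follow from the definitions and from $\zeta_{l,i}(c_i^L-c_i^l)\ge\frac23 4^{-l}$.

Put $\bar g_{l,i}(x):=\frac23 8^{-l}+2^{-l}|x_i-c_i^l|$. Then $g_{l,i}\le\bar g_{l,i}$, with equality at a given $x$ for at least one value of $\zeta_{l,i}$. Moreover,
$$\bar g_{l+1,i}(x)\le\tfrac7{12}8^{-l}+2^{-l-1}|x_i-c_i^l|\le\bar g_{l,i}(x).$$

We simulate the black box by disclosing, in each coordinate, an initial segment of the signs. At a query $x$, each disclosed piece gets the score $g_{l,i}(x)$. The first undisclosed piece of each coordinate gets the score $\bar g_{l,i}(x)$, which depends only on disclosed signs. Select the first piece of highest score. If it is disclosed, it is the first active piece of $G$ by the inequalities above, and we return it. Otherwise we disclose its sign and repeat.

With conditional probability at least $1/2$, a disclosure leaves the score unchanged, and that piece is then returned. So the expected number of disclosures is at most two per call, and at most $mL/8$ in total. With probability at least $7/8$ some sign is never disclosed. In that case each returned value is at least one of the scores $\bar g_{l,i}(x)\ge8^{-L}$. □

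The next lemma is the source of the term $N\sqrt{\log N}$. It builds a sublinear function that grows along every queried ray and is almost flat along some other line. The construction works in rounds. Each round uses much steeper pieces than the previous one, so a small tilt of a hidden subspace neutralizes the new pieces without disturbing the old ones.

**Lemma 6 (Hiding a direction)** *Let $d$ exceed a suitable universal constant. Let $B\ge2$ and the integer $T\ge1$ satisfy $B^T\le d^{1/3}$. Put $n:=T\lfloor d/8\rfloor$ and $\alpha:=5\sqrt{(\log d)/d}$. There is a rule assigning to any $y_1,\dots,y_n\in\mathbb R^d$ vectors $a_1,\dots,a_n$, with $a_i$ depending only on $y_1,\dots,y_i$, such that:*

*(i) $|a_i|\le B^T$ and $\langle a_i,y_i\rangle\ge2^{-T}|y_i|$;*

*(ii) $\langle a_j,y_i\rangle\le\langle a_i,y_i\rangle$ whenever $j>i$;*

*(iii) some unit vector $u$ satisfies $|\langle y_i,u\rangle|\le\alpha|y_i|$ and $|\langle a_i,u\rangle|\le3\alpha\sqrt T/B$ for all $i$.*

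*Proof.* Write $y_i=|y_i|u_i$ with $|u_i|=1$. Split the indices into consecutive rounds $I_1,\dots,I_T$ of size $q:=\lfloor d/8\rfloor$, and note that $n\le d^2$. Round $k$ starts with a subspace $Y_k$ of dimension at most $d/2$. The subspace $Y_1$ is arbitrary, of dimension $\lfloor d/2\rfloor$.

For $i\in I_k$, consider the vectors orthogonal to $Y_k$, to all $u_j$ with $j\in I_k$, $j\le i$, and to all previously chosen $b_j$ with $j\in I_k$. They form a subspace of dimension at least $d/4$. Choose in it a unit vector $b_i$ with
$$|\langle b_i,u_j\rangle|\le d^{-1/3}\quad\text{for all }j\le i.$$
This is possible because, by (2), a random choice fails with probability at most $2n\exp(-d^{1/3}/8)<1$. Set
$$\bar a_i:=u_i+B^kb_i,\qquad a_i:=2^{-k}\bar a_i .$$

At the end of the round define $M_kz:=\sum_{i\in I_k}\langle u_i,z\rangle b_i$. The quadratic form $|M_kz|^2=\sum_{i\in I_k}\langle u_i,z\rangle^2$ has trace at most $q$ on $Y_k$. Hence $|M_kz|\le\sqrt T|z|$ on a subspace $Y_k'$ of codimension at most $q/T$ in $Y_k$. Let
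$$Y_{k+1}:=(I-B^{-k}M_k)Y_k' .$$
Since $M_kz\perp Y_k$, this map does not decrease norms on $Y'_k$. In particular $\dim Y_{T+1}\ge\lfloor d/2\rfloor-q\ge d/4$.

**[Items (i) and (ii)]** For $i\in I_k$ we have $|\bar a_i|\le2B^k$ and $\langle a_i,u_i\rangle=2^{-k}$, which gives (i). If $j>i$ is in the same round, then $\langle a_j,u_i\rangle=2^{-k}\langle u_j,u_i\rangle\le2^{-k}$. If $j$ is in a later round, then $\langle a_j,u_i\rangle\le2^{-k-1}(1+B^Td^{-1/3})\le2^{-k}$.

**[Item (iii)]** Each $z\in Y_{T+1}$ is the last term $z_{T+1}$ of a chain $z_{k+1}=z_k-B^{-k}M_kz_k$, with $z_k\in Y_k'$ and $|z_k|\le|z|$. For $i\in I_k$ we have $\langle b_i,z_k\rangle=0$ and $\langle b_i,M_kz_k\rangle=\langle u_i,z_k\rangle$. Therefore
$$\langle\bar a_i,z_{k+1}\rangle=-B^{-k}\langle u_i,M_kz_k\rangle .$$
Adding the effect of the later steps of the chain,
$$|\langle\bar a_i,z\rangle|\le\sqrt T|z|\Big(B^{-k}+2B^k\sum_{l>k}B^{-l}\Big)\le\frac{5\sqrt T}B|z| .$$
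So the projection of $a_i$ onto $Y_{T+1}$ has norm at most $3\sqrt T/B$. By (2), a uniform unit vector $u\in Y_{T+1}$ violates one of the $2n$ inequalities in (iii) with probability at most $4nd^{-25/8}<1$. □

We now combine the three lemmas.

**Theorem 7 (Lower bounds)** *The lower bounds in Theorems 1 and 2 hold.*

*Proof.* Write points of $\mathbb R^N$ as $w=(x,y)$, with $x\in\mathbb R^{\lfloor N/2\rfloor}$, $y\in\mathbb R^d$ and $d:=\lceil N/2\rceil$. For a positive $\theta'\in[\theta,1]$ to be chosen, let
$$\tau':=\theta'\mu,\qquad\varepsilon:=\tau'\delta^2,\qquad V:=\frac{K^2}{\mu\varepsilon}=\frac{\kappa^2}{\theta'}\ge10^8,$$
$$m:=\min\{\lfloor N/2\rfloor,\lfloor10^{-8}V\rfloor\},\qquad L:=\big\lfloor\log_8\big(10^{-3}\sqrt{V/m}\big)\big\rfloor\ge1,\qquad r:=\sqrt{\frac\varepsilon{\mu m}}.$$
Either $m\gtrsim V$, or else $m\ge N/3$ and $L\gtrsim\log(1+V/N)$. In both cases $mL\gtrsim\Phi(V)$.

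We apply Lemma 4 with
$$h(x,y):=\frac{Kr}4G(x/r)+W(y),\qquad z:=(rc^L,3\delta u),\qquad\gamma:=200\varepsilon .$$
Here $G$ acts on the first $m$ coordinates, $c^L$ is padded with zeros, and $u$ is a unit vector. The function $W$ will be convex, nonnegative and $(K/4)$-Lipschitz, with $W(0)=0$. We have $|rc^L|^2\le2\varepsilon/\mu$, so $|z|^2\le11\delta^2\le D^2$.

Replacing $y$ by $0$ does not increase $f_0+\frac R2|\cdot|^2$, so the proximal point of $f_0$ has $y=0$. The proximal points of $f_0$ and $f_1$ are thus at least $3\delta$ apart, and no output is correct for both.

Next we give a condition for safety. Since $\nabla H(w)=tw$ for some $t\in(0,1]$, the linearization of $\mu H$ at $w$ takes at $z$ the value
$$\mu\Big(\langle tx,rc^L\rangle-\tfrac12|tx|^2\Big)+\mu\Big(3\delta\langle ty,u\rangle-\tfrac12|ty|^2\Big)\le\varepsilon+E(y),$$
where
$$E(y):=\mu\min\Big\{\frac92\delta^2\frac{\langle y,u\rangle^2}{|y|^2},\ 3\delta|\langle y,u\rangle|\Big\},\qquad E(0):=0.$$
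Every linearization of $G$ is nonpositive at $c^L$. Also, $Kr=\varepsilon\sqrt{V/m}$ gives $\frac{Kr}48^{-L}\ge250\varepsilon\ge\gamma+\frac32\tau'|z|^2$. With $W_y$ denoting the linearization of $W$ at $y$, it follows that $(x,y)$ is safe whenever
$$G(x/r)\ge8^{-L}\qquad\text{and}\qquad W_y(3\delta u)+E(y)\le199\varepsilon .\tag{4}$$

**[Part I: randomized methods]** Take $W=0$. Let $\theta':=1$ if $\kappa\ge N$, and $\theta':=\min\{1,\theta+(\log N)/N\}$ otherwise. Choose the signs and $u$ independently and uniformly. Run a $\tau$-reliable method on $f_0$ for at most $n:=\lfloor mL/16\rfloor$ calls. This run does not depend on $u$.

By Lemma 5, the first condition in (4) holds at all queries with probability at least $7/8$. The second holds when $\langle y,u\rangle^2\le40\theta'|y|^2$, which is automatic if $\theta'=1$. If $\theta'<1$, then $\kappa<N$ and $\theta'\ge(\log N)/N$, so $V\le2N^3$ and $n\le N^2$. By (2), the second condition then fails at some query with probability at most $2nN^{-10}\le1/8$.

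If all queries are safe and the method stops, it gives the same output on $f_1\in\mathcal C_\tau$, and so it errs on $f_0$ or on $f_1$. Hence it stops on $f_0$ within $n$ calls with probability at most $\frac18+\frac18+\frac14+\frac14=\frac34$. For some choice of signs its expected number of calls is therefore at least $(n+1)/4\gtrsim\Phi(V)$.

If $\kappa<N$, this is the lower bound of Theorem 2. If $\kappa\ge N$, then $\Phi(V)\ge N\log(1+\kappa)\gtrsim N\log(1+2\kappa^2)$, which also implies it.

**[Part II: deterministic methods]** Part I already gives the lower bound of Theorem 1 when $N$ is bounded by a universal constant, and when $N\theta\ge\log N$. It also does so when $N\theta<\log N$ and $\kappa\ge\mathrm e^\omega$. Indeed, then $\kappa\ge\log N$, so Part I gives order $N\log(1+\kappa/2)$, while the claimed bound is at most $N\log(1+\kappa^3)$.

We may thus assume that $N$ is large, $N\theta<\log N$ and $\kappa<\mathrm e^\omega$. Take $\theta':=\theta+\mathrm e^{-\omega}/N\le1$. The claimed bound is now $\Phi(V)$, and $\Phi(V)\lesssim N\omega$.

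Use Lemma 6 with $B:=\mathrm e^{3\omega}$ and $T:=\lfloor\omega/10\rfloor$, so that $B^T\le N^{0.3}\le d^{1/3}$. Put
$$n:=\min\{\lfloor mL/16\rfloor,\ T\lfloor d/8\rfloor\},$$
so that $n+1\gtrsim\Phi(V)$. Feed the $y$-components of the first $n$ queries to the rule of Lemma 6, padding the sequence with zeros if necessary. Define
$$W(y):=\max\Big\{0,\ \max_i\big(A\langle a_i,y\rangle-\beta\big)\Big\},\qquad A:=\frac{\mu\delta\alpha B}{2\sqrt T},\qquad\beta:=10\mu\delta^2\alpha^2 .$$
Its black box uses the first active piece, with the zero piece listed first. Since $\alpha^2\le50\omega^2/N$, the Lipschitz constant of $W$ is at most $K\alpha\,\mathrm e^{3\omega}N^{0.3}\le K/4$ for large $N$.

By Lemma 6(ii), the answer at the $i$th query involves only $a_1,\dots,a_i$. So the answers can be given during the run, and they are those of the final function. The method and this rule together form a deterministic strategy for querying $G$. By Lemma 5 we can fix the signs so that the first condition in (4) holds at all these queries. This determines $W$, and we take $u$ from Lemma 6(iii).

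It remains to check the second condition in (4) at each $y_i$. If the returned piece is not the zero piece, then
$$W_{y_i}(3\delta u)+E(y_i)\le\tfrac92\mu\delta^2\alpha^2-\beta+\tfrac92\mu\delta^2\alpha^2<0 .$$
If it is the zero piece, then $A\langle a_i,y_i\rangle\le\beta$, so $|y_i|\le2^T\beta/A$ by Lemma 6(i). For large $N$ this gives
$$E(y_i)\le3\mu\delta\alpha|y_i|\le\frac{60\cdot2^T\sqrt T\,\alpha^2}{B}\,\mu\delta^2\le\frac{\mathrm e^{-\omega}}N\mu\delta^2\le\varepsilon .$$
All these queries are therefore safe, and a $\tau$-reliable method cannot stop on $f_0$ within $n$ calls. □

## 5 Algorithmic construction

In this section $f\in\mathcal C_0$, and $\ell_x\le F$ denotes the linearization of $F$ obtained from one call at $x$. All calls are made in $B_{3K/R}(0)$, where $|\nabla\ell_x|\le4K$. Note that $F(x)\le F(0)$ implies $|x|\le2K/R$.

### 5.1 Developing a stopping criterion

Our basic routine is the center of gravity method with a Gaussian weight. Its order of complexity is known [21]. The use of Šidák's inequality to bound the size of an intersection of slabs is classical; see [9].

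**Lemma 8** *Let $\mathbb B$ be a ball of radius $r$. Suppose that a call at any $x\in\mathbb B$ returns an affine function $a$ with $a(x)\ge\varepsilon>0$ and $|\nabla a|\le M$. A deterministic procedure collects, in at most $1+3\Phi(16M^2r^2/\varepsilon^2)$ calls, functions whose maximum is positive on $\mathbb B$.*

*Proof.* Let $\mathbb B=B_r(0)$. Given $c\in\mathbb R^N$, call at its projection onto $\mathbb B$. Set $\tilde a:=a$ if $c\in\mathbb B$, and $\tilde a:=a+M(\langle c/|c|,\cdot\rangle-r)$ otherwise. Then $\tilde a\le a$ on $\mathbb B$, $\tilde a(c)\ge\varepsilon$, and $|\nabla\tilde a|\le2M$.

Let $\mathcal N_t$ be the centered Gaussian measure with covariance $t^2I$. Put $t:=\varepsilon/(4M)$ and $\bar t^2:=t^2+r^2/N$. After $n$ calls, take for $c$ the $\mathcal N_{\bar t}$-centroid of $P_n:=\{y:\tilde a_i(y)\le\varepsilon,\ i\le n\}$.

Suppose some $z\in\mathbb B$ has $a_i(z)\le0$ for all $i\le n$. Then $P_n\supset z+S$, where $S:=\{y:|\langle\nabla\tilde a_i,y\rangle|\le\varepsilon,\ i\le n\}$. In particular the centroids are well defined. Each slab in $S$ has half-width at least $2t$. We use in turn Grünbaum's inequality, the symmetry of $S$, a comparison of densities, and Šidák's inequality:
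$$(1-1/\mathrm e)^n\ge\mathcal N_{\bar t}(z+S)\ge\mathrm e^{-r^2/(2\bar t^2)}(t/\bar t)^N\mathcal N_t(S)\ge\mathrm e^{-\Phi(r^2/t^2)}\,0.95^n .$$
The last step also uses $x/(1+x)\le\log(1+x)$ with $x=r^2/(Nt^2)$. Hence $n\le3\Phi(r^2/t^2)$. □

The next result works with a guess $\sigma$ for the margin. A wrong guess may cause a failure, but it never produces a false certificate. In item (ii), each stage cancels the residual slope left by the previous one, in the spirit of recursive regularization [1].

**Proposition 9** *Let $\sigma\in(0,R]$ and $\varepsilon>0$ satisfy $V:=K^2/(\sigma\varepsilon)>1$. There are two deterministic procedures, each making $\lesssim\Phi(V)$ calls on any $f\in\mathcal C_0$, with the following properties.*

*(i)* Descent *returns $\hat x$ with $F(\hat x)\le F(0)$. If $f\in\mathcal C_\sigma$, then $F(\hat x)\le F(p)+\varepsilon$.*

*(ii) Given this $\hat x$ and $|v|\le\sqrt{\sigma\varepsilon}$,* Tilt$(v)$ *either fails or succeeds. It succeeds if $f\in\mathcal C_\sigma$. Whenever it succeeds,*
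$$F(y)\ge F(\hat x)+\langle v,y-\hat x\rangle-12\varepsilon\quad\text{for all }y\in B_\delta(\hat x).\tag{5}$$

*Proof.* Let $V_0:=V$, and $V_j:=4^{-j}\min\{V,N\}$ for $j\ge1$. Let $J$ be the first index with $V_J\le1$, and put
$$\varepsilon_j:=\frac{K^2}{\sigma V_j},\qquad r_j:=16\sqrt{\varepsilon_{j+1}/\sigma}.$$
Thus $\varepsilon_0=\varepsilon$ and $\varepsilon_{j+1}\ge4\varepsilon_j$. Each procedure applies Lemma 8 at most once for each $j<J$, with $M=5K$, with $\varepsilon_j$ in place of $\varepsilon$, and with radius at most $r_j$. The total cost is therefore of order at most
$$\sum_{j<J}\big(1+\Phi(V_j^2/V_{j+1})\big)\le1+\Phi\Big(\frac{4V^2}{\min\{V,N\}}\Big)+\sum_{j\ge1}5V_j\lesssim\Phi(V).$$

**[Item (i)]** Start with $\hat x=0$, so that $F(\hat x)-F(p)\le K^2/R\le\varepsilon_J$. For $j=J-1,\dots,0$, take $\mathbb B=B_{r_j}(\hat x)$ if $r_j\le K/R$, and $\mathbb B=B_{K/R}(0)$ otherwise. Apply Lemma 8 to the functions $a:=\ell_x-F(x)+\varepsilon_j$, and replace $\hat x$ by the best point seen so far.

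Suppose $f\in\mathcal C_\sigma$ and $F(\hat x)-F(p)\le\varepsilon_{j+1}$ at the start of the stage. Then $p\in\mathbb B$, so $a(p)>0$ for some queried $x$. This gives $F(x)<F(p)+\varepsilon_j$, and the claim follows by induction.

**[Item (ii)]** Let $\beta_j:=2^{-j}\varepsilon/\varepsilon_j$, $\bar r_j:=\min\{r_j,\delta\}$ and $q_{-1}:=0$. At stage $j=0,1,\dots$, put $v_j:=v-q_{j-1}/\beta_j$. Apply Lemma 8 on $B_{\bar r_j}(\hat x)$ to the functions
$$a(y):=\ell_x(y)-F(\hat x)-\langle v_j,y-\hat x\rangle+4\varepsilon_j ,$$
declaring failure if some call gives $a(x)<\varepsilon_j$. If there is no failure, the minimax theorem yields a convex combination $\bar a_j$ of these functions that is nonnegative on the ball. Since $\bar a_j(\hat x)\le4\varepsilon_j$, we have $|\nabla\bar a_j|\le4\varepsilon_j/\bar r_j$. Put $q_j:=\beta_j\nabla\bar a_j$, and stop with success if $\bar r_j=\delta$.

Since $r_{J-1}\ge16K/\sigma>\delta$, only stages $j<J$ occur. If stage $j\ge1$ is reached, then $\bar r_{j-1}=r_{j-1}$, and
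$$|v_j|\le\sqrt{\sigma\varepsilon}+\frac{8\varepsilon_j}{r_{j-1}}\le\sqrt{\sigma\varepsilon_j}\le K .$$
The bound $|v_j|\le\sqrt{\sigma\varepsilon_j}\le K$ also holds for $j=0$. This justifies the choice $M=5K$.

If $f\in\mathcal C_\sigma$, then $|p-\hat x|\le\sqrt{2\varepsilon/\sigma}$, and for every $x$,
$$F(x)-\langle v_j,x-\hat x\rangle\ge F(p)-\frac{|v_j|^2}{2\sigma}-|v_j||p-\hat x|\ge F(\hat x)-3\varepsilon_j .$$
So failure does not occur.

Finally, suppose the procedure succeeds at stage $k$. From $\ell_x\le F$ and $\bar a_j(\hat x)\ge0$ we get, for each $j\le k$ and all $y$,
$$\beta_j\big(F(y)-F(\hat x)-\langle v,y-\hat x\rangle\big)\ge\langle q_j-q_{j-1},y-\hat x\rangle-4\cdot2^{-j}\varepsilon .$$
Sum over $j$. Since $|q_k|\le4\varepsilon/\delta$ and $\sum_j\beta_j\ge1$, we obtain (5). □

Suppose now that $f\in\mathcal C_\tau$ and that $\hat x$ is a wrong answer, meaning $|p-\hat x|>\delta$. Let $u^*:=(p-\hat x)/|p-\hat x|$. The function $F$ decreases along $[\hat x,p]$, so $F(\hat x+\delta u^*)\le F(\hat x)-\tau\delta^2/2$. By (5), a success of Tilt$(v)$ then implies
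$$\tfrac12\tau\delta^2+\delta\langle v,u^*\rangle\le12\varepsilon .\tag{6}$$
If $\varepsilon<\tau\delta^2/24$, the choice $v=0$ already gives a contradiction. Otherwise we need a vector $v$ that is correlated with the unknown direction $u^*$.

### 5.2 Reducing all directions to one

We shall collect cuts until all remaining distant points lie in one halfspace, which a single run of Tilt can exclude.

As in Vaidya's method [24], progress is measured by the minimum of a barrier. We use the universal barrier of Nesterov and Nemirovskii [20], in the integral form studied by Güler [10]. For a convex body $C$ and $c\in\operatorname{int}C$, let
$$U_C(c):=\log\int_{\mathbb R^N}\exp\big(\langle\xi,c\rangle-h_C(\xi)\big)\,d\xi=\log\big(N!\operatorname{vol}(C-c)^\circ\big).$$
This function is smooth and convex, and it tends to $+\infty$ at the boundary of $C$. It increases when $C$ shrinks. Let $\pi_{C,c}$ be the probability density equal to $\exp(\langle\xi,c\rangle-t-U_C(c))$ on the cone $\operatorname{epi}h_C\subset\mathbb R^{N+1}$, and to zero elsewhere. Under this density $\mathbb E\,\xi=\nabla U_C(c)$.

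**Lemma 10 (Effect of a cut)** *Let $C'\subset C$ be convex bodies with $C'\subset\{y:\langle a,y\rangle\le2\}$. For $c\in\operatorname{int}C$ and $c'\in\operatorname{int}C'$, put $s:=2-\langle a,c\rangle$, $s':=2-\langle a,c'\rangle>0$, and*
$$\Delta:=U_{C'}(c')-U_C(c)-\langle\nabla U_C(c),c'-c\rangle .$$
*Then $\Delta\ge0$, and the following hold.*

*(i) If $s\le s'/2$, then $\Delta\ge1/70$.*

*(ii) If $s>0$, then $\exp\Delta\ge\mathbb E|\langle a,X\rangle|/(4\mathrm e s')$, where $X:=\nabla h_C(\xi)-c$ and $(\xi,t)$ has density $\pi_{C,c}$.*

*Proof.* Write $\pi:=\pi_{C,c}$ and $\pi':=\pi_{C',c'}$. Since $\operatorname{epi}h_C\subset\operatorname{epi}h_{C'}$, direct computation gives $\Delta=\mathrm{KL}(\pi\|\pi')\ge0$. The vector $\mathbf a:=(a,2)$ belongs to the convex cone $\operatorname{epi}h_{C'}$.

**[Item (i)]** Let $w\in\operatorname{epi}h_C$ and $w^+:=w+\mathbf a/s'$. Then $\pi'(w^+)=\mathrm e^{-1}\pi'(w)$, whereas $\pi(w^+)$ is either zero or at least $\mathrm e^{-1/2}\pi(w)$. Therefore
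$$(\mathrm e^{-1/2}-\mathrm e^{-1})\pi(w)\le|\pi(w^+)-\mathrm e^{-1}\pi(w)|\le|\pi-\pi'|(w^+)+\mathrm e^{-1}|\pi-\pi'|(w).$$
Integration gives $\|\pi-\pi'\|_1\ge0.17$, and Pinsker's inequality gives $\Delta\ge1/70$.

**[Item (ii)]** We condition on lines parallel to $\mathbf a$, writing $(\xi,t)=(\eta,0)+\lambda\mathbf a$. In these coordinates $\pi$ is proportional to $\exp(\langle\eta,c\rangle-s\lambda)$ on its support. For $\eta$ in a convex set, the line meets $\operatorname{epi}h_C$ in an interval with endpoints $\lambda_-(\eta)\le\lambda_+(\eta)\le+\infty$. The function $\lambda_-$ is convex and $\lambda_+$ is concave. Moreover $\lambda_-$ is finite, because $s\lambda\ge\langle\eta,c\rangle$ on the cone. On this convex set define
$$m(\eta):=\exp\big(\langle\eta,c\rangle-s\lambda_-(\eta)\big),\qquad\chi(\eta):=\frac{1-\exp\big(-s(\lambda_+(\eta)-\lambda_-(\eta))\big)}s .$$
The function $m$ is log-concave, and it decays exponentially because $c\in\operatorname{int}C$. The function $\chi$ is concave and nonnegative.

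Under $\pi$, the density of $\eta$ is proportional to $m\chi$. The conditional density of $\lambda$ is $\exp(-s(\lambda-\lambda_-))/\chi$, and its entropy is at most $1+\log\chi$. Under $\pi'$, the conditional law is exponential on a half-line, with density at most $s'$. The chain rule and Jensen's inequality give
$$\Delta\ge-\mathbb E\log(\mathrm e s'\chi)\ge-\log(\mathrm e s'\,\mathbb E\chi).\tag{7}$$

We bound $\mathbb E\chi$ by a standard argument of Berwald type. Let $\phi(x)$ be the probability that $\chi\ge x$ under the density proportional to $m$. By Prékopa's theorem $\phi$ is log-concave. Since $\phi(0)=1$, we have $\phi(x+x')\le\phi(x)\phi(x')$ for $x,x'\ge0$. Integrating over both variables shows that $\int m\cdot\int m\chi^2\le2(\int m\chi)^2$. Hence
$$\mathbb E\chi=\frac{\int m\chi^2}{\int m\chi}\le\frac2I,\qquad\text{where }I:=\frac{\int m}{\int m\chi}.\tag{8}$$

To bound $I$ from below, let $P(x)$, for $x>0$, be the $\pi$-probability that $(\xi,t)-x\mathbf a\notin\operatorname{epi}h_C$. This event is $\{\lambda-\lambda_-<x\}$, so $P(x)\le x\,\mathbb E(1/\chi)\le xI$. On the other hand, given $\xi$, the variable $t-h_C(\xi)$ is a standard exponential. Thus
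$$P(x)=\mathbb E\Big[1-\exp\Big(-\big(h_C(\xi-xa)-h_C(\xi)+2x\big)_+\Big)\Big].$$
Divide by $x$ and let $x\downarrow0$. Since $h_C$ is Lipschitz and almost everywhere differentiable, dominated convergence gives $I\ge\mathbb E(s-\langle a,X\rangle)_+$.

The gradient of $\exp(\langle\xi,c\rangle-h_C(\xi))$ integrates to zero, so $\mathbb EX=0$. As $s>0$, it follows that $I\ge\frac12\mathbb E|\langle a,X\rangle|$. Together with (7) and (8), this proves (ii). □

Item (ii) is strong when all extreme points of $C$ are far from $c$, because then $X$ is long. We apply it to the convex hull of the distant points not yet excluded. Its gain is lost if the center retreats far from the new cut. For that case we add a second barrier, to which item (i) applies.

**Theorem 11 (Confining the distant points)** *Let $\Lambda\ge1$, $Z:=300\sqrt N\mathrm e^\Lambda$ and $A\ge Z$. Suppose each probe $y$ with $1\le|y|\le3$ is answered by a vector $a$ with $|a|\le A$ and $\langle a,y\rangle\ge1$. After $n$ probes, let*
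$$S_n:=\{z:\ |z|=Z,\ \langle a_i,z\rangle\le1\text{ for all }i\le n\}.$$
*A deterministic choice of probes achieves $\operatorname{conv}S_n\cap B_1(0)=\emptyset$ for some*
$$n\lesssim N\Big(\log\frac A{\sqrt N}+\frac{\log N}\Lambda\Big).$$

*Proof.* Consider the decreasing sequences of sets
$$Q_n:=\{y\in B_2(0):\langle a_i,y\rangle\le2,\ i\le n\},\qquad C_n:=\operatorname{conv}S_n+B_{1/A}(0).$$
Both lie in $\{\langle a_i,\cdot\rangle\le2\}$ for every $i\le n$. As long as the goal has not been reached, there is a point $z_n\in\operatorname{conv}S_n\cap B_1(0)$, and it is interior to both sets. Hence
$$\Theta_n:=\min_c\Big\{U_{Q_n}(c)+\frac1\Lambda U_{C_n}(c)\Big\}$$
is attained at a point $c_n$ interior to both sets, where the gradient of the sum vanishes.

**[Part I: each probe increases $\Theta_n$]** Let $X$ be the random vector of Lemma 10(ii) for $C_n$ and $c_n$. Almost surely $\nabla h_{C_n}(\xi)$ is within $1/A$ of $S_n$, so $|X|\ge Z-3\ge Z/2$. By (3), some unit vector $e$ has $\mathbb E|\langle e,X\rangle|\ge Z/(2\sqrt{2N})$. Put $b:=\mathbb E[\operatorname{sign}(\langle e,X\rangle)X]$. Then
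$$|b|\ge\langle e,b\rangle\ge100\,\mathrm e^\Lambda .$$

We probe at $y:=c_n/2+2b/|b|$, which satisfies $1\le|y|\le3$. Let $a$ be the answer and $s:=2-\langle a,c_n\rangle$. The inequality $\langle a,y\rangle\ge1$ gives
$$\mathbb E|\langle a,X\rangle|\ge\langle a,b\rangle\ge|b|s/4 .$$

Suppose the goal is still not reached, and let $s':=2-\langle a,c_{n+1}\rangle$. Since the gradient vanishes at $c_n$,
$$\Theta_{n+1}-\Theta_n=\Delta_Q+\Delta_C/\Lambda,$$
where $\Delta_Q,\Delta_C\ge0$ are the quantities of Lemma 10 for the two pairs of bodies. If $s\le s'/2$, then $\Delta_Q\ge1/70$. Otherwise $s>s'/2>0$, and $\Delta_C\ge\log(|b|/(32\mathrm e))\ge\Lambda$. Thus $\Theta_n\ge\Theta_0+n/70$ until the goal is reached.

**[Part II: the range of $\Theta_n$]** Let $U_0:=U_{B_1(0)}(0)$. Since $Q_0\subset B_4(c_0)$ and $C_0\subset B_{2Z}(c_0)$,
$$U_{Q_0}(c_0)\ge U_0-N\log4,\qquad U_{C_0}(c_0)\ge U_0-N\log(2Z).$$
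Since $C_n\supset B_{1/A}(z_n)$, we have $U_{C_n}(z_n)\le U_0+N\log A$. Finally, $Q_n-z_n$ contains the set $\{y\in B_1(0):|\langle a_i,y\rangle|\le1,\ i\le n\}$, whose polar is the convex hull of $B_1(0)$ and the points $\pm a_i$. Urysohn's inequality and (3) yield
$$U_{Q_n}(z_n)\le U_0+N\log\big(1+A\sqrt{2\log(2n)/N}\big).$$
Combining these bounds with Part I,
$$\frac n{70N}\le\log\big(4+4A\sqrt{2\log(2n)/N}\big)+\frac{\log(2A^2)}\Lambda .$$
For $n\ge N$ we have $\log(2n)\le(n/N)\log(2N)$. The resulting term $\frac12\log(n/N)$ can be absorbed on the left, and we obtain
$$\frac nN\lesssim\log\frac A{\sqrt N}+\log\log(2N)+\frac{\log N}\Lambda .$$
The middle term is $\lesssim\sqrt{\log N}\le\Lambda+(\log N)/\Lambda$, and $\Lambda\le\log(A/\sqrt N)$. This gives the stated bound. □

### 5.3 The algorithm

A trial uses a guess $\sigma$ and one of three tests. Test A uses the tolerance $\tau>0$. Tests B and C need no tolerance; B is randomized and C is deterministic.

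**Algorithm 1 (One trial)** A guess $\sigma\in(0,R]$ and a test are given. Put $\nu:=K/(\sigma\delta)$.

Step 0 **(Initialization)** For test A, let $\varepsilon:=\tau\delta^2/25$. For test B, let $\varepsilon:=\sigma\delta^2/(144N\nu^2)$. For test C, let
$$\Lambda:=1+\omega,\qquad Z:=300\sqrt N\mathrm e^\Lambda,\qquad r:=\delta/Z,\qquad\varepsilon:=\sigma r^2/144 .$$

Step 1 **(Candidate)** Run Descent to obtain $\hat x$.

Step 2 **(Probing, test C only)** Run the rule of Theorem 11 with $A:=4Kr/\varepsilon=576\nu Z$. To answer a probe $y$, call the black box at $x:=\hat x+ry$. If $F(x)<F(\hat x)+\varepsilon$, reject the trial. Otherwise answer
$$a:=\frac{r\nabla\ell_x}{F(\hat x)+\varepsilon-\ell_x(\hat x)}.$$
At the end, choose a unit vector $e$ with $\langle e,z\rangle>1$ for all $z\in S_n$.

Step 3 **(Stopping criterion)** For test A, run Tilt$(0)$. For test B, draw a uniform unit vector $e$ and run both Tilt$(\sqrt{\sigma\varepsilon}\,e)$ and Tilt$(-\sqrt{\sigma\varepsilon}\,e)$. For test C, run Tilt$(\sqrt{\sigma\varepsilon}\,e)$. Accept $\hat x$ if every run succeeds, and reject otherwise.

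The denominator in Step 2 is at least $\varepsilon$, so $|a|\le A$. Moreover,
$$\langle a,y'\rangle-1\quad\text{has the sign of}\quad\ell_x(\hat x+ry')-F(\hat x)-\varepsilon .\tag{9}$$
In particular $\langle a,y\rangle\ge1$, as Theorem 11 requires. The vector $e$ in Step 2 exists by strict separation.

**Theorem 12 (Upper bounds)** *The upper bounds in Theorems 1 and 2 are attained by methods that repeat Algorithm 1 and do not know $\mu$.*

*Proof.* **[Part I: wrong answers are rejected]** Let $f\in\mathcal C_\tau$, and suppose $|p-\hat x|>\delta$.

Acceptance by test A would contradict (6).

Acceptance by test B implies, by (6), that
$$|\langle e,u^*\rangle|\le\frac{12\sqrt{\varepsilon/\sigma}}\delta=\frac1{\nu\sqrt N}.$$
Since $e$ is independent of $u^*$, this has probability at most $1/\nu$ by (2).

For test C, we have $F(\hat x+rZu^*)\le F(\hat x)$, so $Zu^*\in S_n$ by (9). Hence $\langle e,u^*\rangle>1/Z$. Acceptance would give $\langle e,u^*\rangle\le12\sqrt{\varepsilon/\sigma}/\delta=1/Z$ by (6), a contradiction.

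**[Part II: a valid guess is accepted]** Let $f\in\mathcal C_\sigma$. Every run of Tilt succeeds, by Proposition 9. In Step 2 we have $|x-p|\ge(12-\sqrt2)\sqrt{\varepsilon/\sigma}$, so $F(x)\ge F(p)+2\varepsilon\ge F(\hat x)+\varepsilon$. Thus the trial is accepted. In particular, on $\mathcal C_\mu$ every trial with $\sigma\le\mu$ is accepted.

**[Part III: counting calls]** The quantity $V=K^2/(\sigma\varepsilon)$ equals $25K^2/(\sigma\tau\delta^2)$, $144N\nu^4$ and $144\nu^2Z^2$ for tests A, B and C, respectively. By Proposition 9 and Theorem 11, a trial costs at most a constant times
$$\Phi\Big(\frac{K^2}{\sigma\tau\delta^2}\Big),\qquad N\log\nu,\qquad N(\log\nu+\omega),$$
whether or not the guess is valid. For each test we repeat trials, with decreasing guesses, until one is accepted.

– For test A, start with $\sigma=R$ and choose the guesses so that $\Phi(K^2/(\sigma\tau\delta^2))$ doubles each time. The total cost on $\mathcal C_\mu$ is $\lesssim\Phi(\kappa^2/\theta)$.

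– For test B, start with $\nu_0:=K/(R\delta)$ and square $\nu$ each time. The last trial has $\nu\le\kappa^2$, so the total cost is $\lesssim N\log\kappa$. The probability of ever accepting a wrong answer is at most $\sum_{k\ge0}\nu_0^{-2^k}\le2/\nu_0<1/4$.

– For test C, start with $\nu_0:=\mathrm e^\omega K/(R\delta)$ and square $\nu$ each time. Each trial then costs $\lesssim N\log\nu$, and the last has $\nu\le\max\{\nu_0,\kappa^2\}$. The total cost is $\lesssim N\log(1+\kappa^2\mathrm e^\omega)$.

Now run the sequences for tests A and C in parallel, alternating their calls, and stop at the first acceptance. If $\tau=0$, run C alone. This deterministic method is $\tau$-reliable, and its cost on $\mathcal C_\mu$ is of order at most
$$N\log\Big(1+\frac{\kappa^2}{\max\{N\theta,\mathrm e^{-\omega}\}}\Big)\le2N\log\Big(1+\frac{\kappa^2}{N\theta+\mathrm e^{-\omega}}\Big).$$
Using B in place of C gives a $\tau$-reliable randomized method, with $\mathrm e^{-\omega}$ replaced by $1$ in the bound. □

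**Remark 13** Test B relies on the fact that a random vector is unlikely to be almost orthogonal to a fixed one. This device is familiar from probabilistic norm estimation [7]. Theorem 1 shows that here it cannot be derandomized at a constant-factor cost. Our methods use centroids and high-dimensional integrals, and we make no claim about their arithmetic cost. Whether the same numbers of calls can be reached by solving quadratic programs, as bundle methods do [11], [12], [17], is left open.

## References

1. Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. Advances in Neural Information Processing Systems **31** (2018)
2. Artstein-Avidan, S., Giannopoulos, A., Milman, V.D.: Asymptotic Geometric Analysis, Part I. American Mathematical Society (2015)
3. Bachoc, F., Cesari, T., Gerchinovitz, S.: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. Advances in Neural Information Processing Systems **34** (2021)
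4. Bárány, I., Katchalski, M., Pach, J.: Quantitative Helly-type theorems. Proc. Amer. Math. Soc. **86**, 109–114 (1982)
5. Braun, G., Guzmán, C., Pokutta, S.: Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inform. Theory **63**, 4709–4724 (2017)
6. Brazitikos, S.: Fractional Helly theorem for the diameter of convex sets. arXiv:1511.07779 (2015)
7. Dixon, J.D.: Estimating extremal eigenvalues and condition numbers of matrices. SIAM J. Numer. Anal. **20**, 812–814 (1983)
8. Gladin, E.: Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448 (2026)
9. Gluskin, E.D.: Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. Math. USSR-Sb. **64**, 85–96 (1989)
10. Güler, O.: Barrier functions in interior point methods. Math. Oper. Res. **21**, 860–885 (1996)
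11. Hare, W., Planiden, C.: Computing proximal points of convex functions with inexact subgradients. arXiv:1611.00724 (2016)
12. Hare, W., Sagastizábal, C.: Computing proximal points of nonconvex functions. Math. Program. **116**, 221–258 (2009)
13. Jiang, L., Tang, K., Zhang, Z.: Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878 (2026)
14. Li, K.-C.: Honest confidence regions for nonparametric regression. Ann. Statist. **17**, 1001–1008 (1989)
15. Liang, J., Monteiro, R.D.C., Zhang, H.: Proximal bundle methods for hybrid weakly convex composite optimization problems. arXiv:2303.14896 (2023, revised 2026)
16. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms **30**, 307–358 (2007)
17. Mifflin, R.: A modification and an extension of Lemaréchal's algorithm for nonsmooth minimization. Math. Programming Stud. **17**, 77–90 (1982)
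18. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
19. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
20. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
21. Obozov, M., Gasnikov, A.: Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288 (2026)
22. Shehu, Y.: Adaptivity, anchoring, and the exact oracle complexity of stochastic fixed-point iterations. arXiv:2610.00295 (2026)
23. Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. **62**, 626–633 (1967)
24. Vaidya, P.M.: A new algorithm for minimizing convex functions over convex sets. Math. Program. **73**, 291–341 (1996)
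25. Zhang, Z., Sra, S.: Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465 (2025)
26. Zhao, R.: The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986 (2026)
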